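\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\us}{\underline{s}}
\newcommand{\uu}{\underline{u}}
\newcommand{\uy}{\underline{y}}
\newcommand{\usig}{\underline{\sigma}}
\newcommand{\code}{\mathcal{C}_{\Gamma}}
\newcommand{\types}{\mathcal{T}}
\newcommand{\rr}{\lfloor r/2\rfloor}

\begin{document}

\title{Vanishing Bit-Error Probability for Regular LDPC Codes under the
Vuffray--Misiakiewicz Condition: Proof by Counting Codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider random regular low-density parity-check codes on the binary
symmetric and binary erasure channels. Vuffray and Misiakiewicz proved
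by loop calculus that the mean bit-error probability of the bit-sampling
decoder tends to zero whenever an explicit exponent is maximized only at
the origin. We give a short, self-contained proof under the same
hypotheses, for both channels at once. It bounds the posterior
probability of a codeword by its likelihood ratio and takes one union
bound over codewords of linear weight. It needs no free entropy, no
perturbation, no auxiliary decoder and no estimate on codewords of small
weight.
\end{abstract}

\section{Introduction}

Low-density parity-check (LDPC) codes go back to Gallager
\cite{gallager}, who also bounded their error probability under optimal
decoding through the average number of codewords of each weight. Their
modern theory is presented in \cite{mct}.

The performance measure studied here is the expected fraction of wrong
bits returned by the bit-sampling decoder, which draws each bit from its
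posterior marginal. Vuffray and Misiakiewicz \cite{vm} proved that this
quantity vanishes for regular ensembles on the binary erasure channel
(BEC) and the binary symmetric channel (BSC), provided that an explicit
function has the origin as its only maximizer. They perturb the free
entropy by an external field, expand it in the loop series of Chertkov
and Chernyak \cite{cc}, and bound the series with McKay's subgraph
estimates \cite{mckay}. Two stability lemmas, both resting on an analysis
of the exponent near the origin, handle the field and the fluctuations of
the noise. Convexity finally allows them to differentiate the limit.

Closely related conditions had been obtained by counting. The nearest to
our argument is the typical-pairs method of MacKay \cite{mackay} and of
Aji, Jin, Khandekar, MacKay and McEliece \cite{aji}; see also
\cite{knm}. It bounds the block error of an auxiliary decoder. It
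therefore has to control codewords of small weight, and a further
comparison is needed to reach the sampling decoder. More recently Kasai
\cite{kasai} obtained bit-error bounds for MacKay--Neal codes from a
count of the kind used below. He passes from the count to the conditional
entropy, and from there to bit errors by perturbing the channel with
erasures.

In this paper we prove the two theorems of \cite{vm} without any of these
intermediate steps. The bit-error probability is the mean relative weight
of one codeword drawn from the posterior. Codewords of relative weight
below $\alpha$ contribute at most $\alpha$ to this mean, however many
there are, so the exponent never has to be examined near the origin. Away
from the origin the hypothesis makes it uniformly negative, and a union
bound finishes the proof.

The tools are classical, and our contribution is the short route through
them. The count is the usual computation of an average weight enumerator
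\cite{gallager,mct}, refined by the overlap with the noise as in
\cite{mackay,aji}. Direct analysis of a posterior sample is familiar from
one-shot coding theorems \cite{yag}, and we remove multiple edges by a
standard switching of the kind used in \cite{mckay}.

Section~\ref{sec:main} defines the model and states the theorems.
Section~\ref{sec:post} bounds the posterior probability of a codeword in
terms of its type. Section~\ref{sec:first} counts the codewords of each
type and proves the theorems. Section~\ref{sec:forward} shows that one
more identity weakens the hypothesis on the BSC.

\section{Main Results}\label{sec:main}

\subsection{Regular LDPC Codes on the BEC and the BSC}

Fix integers $r>l\geq3$. Let $\Gamma$ be uniform among the simple
bipartite graphs with $n$ variable nodes of degree $l$ and $m=nl/r$ check
nodes of degree $r$. Limits are taken along the $n$ for which $m$ is an
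integer. The code $\code$ consists of the words $\usig\in\{-1,1\}^{n}$
such that each check node has an even number of neighbors $i$ with
$\sigma_i=-1$.

Both channels satisfy $q(s\mid\sigma)=q(\sigma s\mid1)$. The nonzero
transition probabilities from the input $1$ are given by
\begin{align*}
\text{BEC:}\quad & q(1\mid1)=1-\epsilon, & q(0\mid1)&=\epsilon,\\
\text{BSC:}\quad & q(1\mid1)=1-p, & q(-1\mid1)&=p,
\end{align*}
with $0\leq\epsilon\leq1$ and $0<p\leq1/2$. (At $p=0$ there are no
errors.) As usual for a linear code on a symmetric channel, the
transmitted word is taken to be $(1,\dots,1)$. The output $\us$ is then
independent of $\Gamma$ and has law $Q(\us):=\prod_i q(s_i\mid1)$.
Writing $\usig\,\us$ for the coordinatewise product, the posterior
probability of $\usig\in\code$ is
\begin{equation}\label{eq:post}
\mu_\Gamma(\usig\mid\us)=\frac{Q(\usig\,\us)}{Z_\Gamma(\us)},
\qquad Z_\Gamma(\us):=\sum_{\usig'\in\code}Q(\usig'\us).
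\end{equation}

\subsection{Vanishing Bit-Error Probability for the Sampling Decoder}

The bit-sampling decoder draws bit $i$ from the $i$th marginal of
\eqref{eq:post}. Its bit-error probability is
\begin{equation}\label{eq:pb}
P_\Gamma:=\E_{\us}\Big[\frac1n\sum_{i=1}^{n}
\mu_\Gamma(\sigma_i=-1\mid\us)\Big].
\end{equation}

We recall the domain and the functions of \cite{vm}. For
$\rho,x_0,x_c\in[0,1]$ and $\uy=(y_1,\dots,y_{\rr})\in[0,1]^{\rr}$, put
\[
X:=(1-\rho)x_0+\rho x_c,\qquad y_0:=1-\sum_{t\geq1}y_t,
\]
and
\[
D(\rho):=\Big\{(x_0,x_c,\uy)\ \Big|\ y_0\geq0,\
\sum_{t\geq1}\frac{2t}{r}y_t=X\Big\}.
\]
With $h_2$ the binary entropy in nats and $0\ln0=0$, let
\begin{align}
f(x_0,x_c,\uy,\rho):={}&(1-\rho)h_2(x_0)+\rho h_2(x_c)-l\,h_2(X)\notag\\
&+\frac lr\sum_{t=0}^{\rr}y_t\Big(\ln\binom{r}{2t}-\ln y_t\Big),
\label{eq:f}\\
k(x_0,x_c,\rho,p):={}&\big(\rho x_c-(1-\rho)x_0\big)\ln\frac{1-p}{p}.
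\label{eq:k}
\end{align}
Both functions vanish at the origin $(x_0,x_c,\uy)=(0,0,0)$. The
following are Theorems 1 and 2 of \cite{vm}.

\begin{thm}[BEC]\label{thm:bec}
Consider the $(l,r)$ regular ensemble on the BEC with erasure probability
$\epsilon$. If the origin is the only maximizer of
$f(0,x_c,\uy,\epsilon)$ over $(0,x_c,\uy)\in D(\epsilon)$, then
$\lim_{n\to\infty}\E_\Gamma[P_\Gamma]=0$.
\end{thm}

\begin{thm}[BSC]\label{thm:bsc}
Consider the $(l,r)$ regular ensemble on the BSC with flipping
probability $p$. If the origin is the only maximizer of
$f(x_0,x_c,\uy,p)+k(x_0,x_c,p,p)$ over $D(p)$, then
$\lim_{n\to\infty}\E_\Gamma[P_\Gamma]=0$.
\end{thm}

\section{Codeword Types and the Posterior Measure}\label{sec:post}

\subsection{Types and their Relation to the Bit-Error Probability}

Given $\us$, call position $i$ \emph{clean} if $s_i=1$ and
\emph{corrupted} otherwise. The \emph{support} of a word $\usig$ is
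$\{i:\sigma_i=-1\}$. The \emph{type} of a codeword is
$\tau=(x_0,x_c,\uy,\rho)$, where
\begin{itemize}
\item $\rho$ is the fraction of positions that are corrupted;
\item $x_0$ and $x_c$ are the fractions of the clean and of the corrupted
positions that lie in the support (a fraction of an empty set is $0$);
\item $y_t$ is the fraction of check nodes joined to the support by
exactly $2t$ edges.
\end{itemize}
The support has $nX$ elements. Counting its edges from both sides gives
$lnX=m\sum_t2t\,y_t$, so $(x_0,x_c,\uy)\in D(\rho)$. For fixed $\us$ each
coordinate has at most $n+1$ possible values. All types thus belong to a
list of length at most $(n+1)^{r+2}$ that does not depend on $\Gamma$.

Draw $\Gamma$ and $\us$, then draw one codeword from
$\mu_\Gamma(\cdot\mid\us)$, and let $T$ be its type. By \eqref{eq:pb} and
linearity of expectation,
\begin{equation}\label{eq:mean}
\E_\Gamma[P_\Gamma]=\E[X(T)].
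\end{equation}

\subsection{The Likelihood-Ratio Bound}

Keeping only the transmitted word in $Z_\Gamma(\us)$ gives, whenever
$Q(\us)>0$,
\[
\mu_\Gamma(\usig\mid\us)\leq\frac{Q(\usig\,\us)}{Q(\us)}
=\prod_{i:\,\sigma_i=-1}\frac{q(-s_i\mid1)}{q(s_i\mid1)}.
\]
On the BSC a corrupted position contributes $(1-p)/p$ and a clean one
$p/(1-p)$, so the product is $e^{nk}$. On the BEC the product is $1$ if
$x_0=0$ and $0$ otherwise.

To treat the two channels together, we set for the BSC
\[
\theta:=p,\qquad
\types:=\{\tau\mid\rho\in[0,1],\ (x_0,x_c,\uy)\in D(\rho)\},
\]
and write $k(\tau)$ for \eqref{eq:k}. For the BEC we set
$\theta:=\epsilon$ and $k(\tau):=0$, and add the constraint $x_0=0$ to
$\types$. In both cases $\types$ is compact, $f$, $k$ and $X$ are
continuous on it, $T\in\types$ almost surely, and
\begin{equation}\label{eq:lr}
\mu_\Gamma(\usig\mid\us)\leq e^{nk(\tau)}
\quad\text{for $\usig$ of type $\tau\in\types$.}
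\end{equation}

\begin{rem}
The loops of nonzero weight in \cite{vm} contain all the edges of their
variable nodes and an even number of edges at each check node. They are
therefore supports of codewords, and their unperturbed weights are the
likelihood ratios above. This is why we arrive at the same exponent
$f+k$ without the loop series.
\end{rem}

\section{First Moment Method on the Codewords}\label{sec:first}

\subsection{The Expected Number of Codewords of a Given Type}

Give each variable node $l$ sockets and each check node $r$ sockets, and
match the $N:=nl=mr$ sockets of one side to those of the other uniformly
at random. Every simple graph comes from $(l!)^n(r!)^m$ matchings, so
$\Gamma$ has the law of this multigraph conditioned on being simple. The
probability of that event is known to stay bounded away from zero
\cite{bs,janson}. A much cruder bound is enough here.

\begin{lem}\label{lem:simple}
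For $n>2r$, the random matching yields a simple graph with probability at
least $\frac12N^{-2lr}$.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

Let $A(\tau)$ be the number of codewords of type $\tau$.

\begin{lem}\label{lem:count}
There is a constant $c=c(l,r)$ such that
$\E_\Gamma[A(\tau)]\leq n^{c}e^{nf(\tau)}$ for all $n>2r$, all $\us$ and
all $\tau\in\types$.
\end{lem}
\begin{proof}
We may assume that $\tau$ can occur for the given $\us$. The number of
words with the prescribed $x_0$ and $x_c$ is
\[
\binom{n(1-\rho)}{n(1-\rho)x_0}\binom{n\rho}{n\rho x_c}.
\]
Fix one of them. The random matching sends the $NX$ sockets of its
support to a uniform set of $NX$ check sockets. The word is a codeword of
type $\tau$ exactly when, for every $t\geq0$, there are $my_t$ check
nodes with $2t$ sockets in this set. This has probability
\[
\binom{N}{NX}^{-1}\binom{m}{my_0,\dots,my_{\rr}}
\prod_{t=0}^{\rr}\binom{r}{2t}^{my_t}.
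\]
We apply the standard bounds
\[
\binom{M}{Mz_0,\dots,Mz_d}\leq\prod_jz_j^{-Mz_j},\quad
\binom{N}{NX}\geq\frac{e^{Nh_2(X)}}{N+1}.
\]
The first says that a multinomial probability is at most $1$. The second
holds because $NX$ is the likeliest of the $N+1$ values of a
$\mathrm{Bin}(N,X)$ variable. By \eqref{eq:f}, the number of words times
the probability is then at most $(N+1)e^{nf(\tau)}$. By
Lemma~\ref{lem:simple}, conditioning on simplicity multiplies this bound
by at most $2N^{2lr}$.
\end{proof}

\subsection{Union Bound and Proof of the Theorems}

\begin{proof}[Proof of Theorems \ref{thm:bec} and \ref{thm:bsc}]
Fix $\alpha>0$. Since $f+k$ vanishes at the origin, the hypothesis gives
$f+k<0$ at every point of $\types$ with $\rho=\theta$ and $X>0$. The
continuous function
\begin{equation}\label{eq:gap}
\max\{|\rho-\theta|,\ -(f+k)\}
\end{equation}
is therefore positive on the compact set $\types\cap\{X\geq\alpha\}$, and
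so it is at least some $\delta>0$ there. In other words, $X\geq\alpha$
forces $|\rho-\theta|\geq\delta$ or $f+k\leq-\delta$.

For the random type $T$, the first event has probability at most
$1/(4n\delta^2)$ by Chebyshev's inequality, because
$n\rho\sim\mathrm{Bin}(n,\theta)$. For the second, recall that $\Gamma$
is independent of $\us$. By \eqref{eq:lr} and Lemma~\ref{lem:count},
\[
\Prob[T=\tau\mid\us]\leq e^{nk(\tau)}\,\E_\Gamma[A(\tau)]
\leq n^{c}e^{n(f+k)(\tau)}.
\]
Sum this over the at most $(n+1)^{r+2}$ types with $f+k\leq-\delta$ and
average over $\us$. As $X\leq1$, Equation \eqref{eq:mean} yields
\begin{align*}
\E_\Gamma[P_\Gamma]&\leq\alpha+\Prob[X(T)\geq\alpha]\\
&\leq\alpha+\frac{1}{4n\delta^{2}}+(n+1)^{r+2}n^{c}e^{-n\delta}.
\end{align*}
Let $n\to\infty$ and then $\alpha\to0$.
\end{proof}

If the ensemble is defined by the matching itself, with multiple edges
allowed, the same proof applies and Lemma~\ref{lem:simple} is not needed.

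\section{Path Forward}\label{sec:forward}

\subsection{A Weaker Condition on the BSC}

The Nishimori identity \cite{nishimori} can take the place of
\eqref{eq:lr}. The hypothesis of Theorem~\ref{thm:bsc} is then needed
only on a hyperplane on which $k$ vanishes.

\begin{prop}\label{prop:slice}
Consider the $(l,r)$ regular ensemble on the BSC with flipping
probability $p$. If $f(x_0,x_c,\uy,p)<0$ at every nonzero point of $D(p)$
with $px_c=(1-p)x_0$, then $\lim_{n\to\infty}\E_\Gamma[P_\Gamma]=0$.
\end{prop}
\begin{proof}
Let $\usig$ be the sampled codeword. The code is a group, so
$Z_\Gamma(\usig'\uu)=Z_\Gamma(\uu)$ for $\usig'\in\code$ and
$\uu\in\{-1,1\}^n$. Hence
\[
\Prob[\usig\,\us=\uu\mid\Gamma]
=\sum_{\usig'\in\code}Q(\usig'\uu)\frac{Q(\uu)}{Z_\Gamma(\uu)}=Q(\uu).
\]
The fraction of negative entries of $\usig\,\us$ is
$\rho':=\rho+(1-\rho)x_0-\rho x_c$, so $n\rho'\sim\mathrm{Bin}(n,p)$.
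Replace \eqref{eq:gap} by $\max\{|\rho-p|,|\rho'-p|,-f\}$. By hypothesis
this is positive on $\types\cap\{X\geq\alpha\}$, hence at least some
$\delta>0$ there. Apply Chebyshev's inequality to both $\rho$ and
$\rho'$, and use $\Prob[T=\tau\mid\us]\leq\E_\Gamma[A(\tau)]$ for the
types with $f\leq-\delta$. This gives
\[
\E_\Gamma[P_\Gamma]\leq\alpha+\frac{1}{2n\delta^{2}}
+(n+1)^{r+2}n^{c}e^{-n\delta},
\]
and we conclude as before.
\end{proof}

\subsection{Thresholds}

The condition of Proposition~\ref{prop:slice} is not new: it is the
typical-pairs condition of \cite{aji} in the present variables. For the
$(3,6)$ ensemble its reported numerical threshold is $0.0915$
\cite{aji,knm}, against about $0.068$ for the condition of
Theorem~\ref{thm:bsc} \cite{vm}. Both are sufficient conditions based on
average counts, and we do not claim that either reaches the maximum a
posteriori threshold.

\appendix[Proof of Lemma \ref{lem:simple}]

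Call two edges with the same endpoints a \emph{parallel pair}. Two given
sockets of a variable node are matched to the same check node with
probability $(r-1)/(N-1)$. The expected number of parallel pairs is thus
\[
n\binom l2\frac{r-1}{N-1}\leq\frac{lr}{2}.
\]
By Markov's inequality, at least $N!/2$ matchings have at most $lr$
parallel pairs.

Suppose that an edge from variable node $i$ to check node $a$ lies in a
parallel pair. At most $lr$ edges end at a neighbor of $a$, and at most
$lr$ end at a neighbor of $i$. Since $N>2lr$, some edge $(j,b)$ does
neither; in particular $j\neq i$ and $b\neq a$. Exchanging the check
sockets of the two edges replaces them by $(i,b)$ and $(j,a)$. These join
two distinct pairs of nodes that were not adjacent, so the number of
parallel pairs decreases.

Each of the above matchings is therefore within $lr$ transpositions of a
simple one. At most $\big(1+\binom N2\big)^{lr}\leq N^{2lr}$ matchings
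are within $lr$ transpositions of any given matching. Hence at least
$\frac12N!\,N^{-2lr}$ matchings are simple. \qed

\begin{thebibliography}{99}

\bibitem{gallager}
R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{mct}
T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge
University Press, 2008.

\bibitem{vm}
M.~Vuffray and T.~Misiakiewicz, ``Concentration to zero bit-error
probability for regular LDPC codes on the binary symmetric channel: Proof
by loop calculus,'' arXiv:1509.05477, 2015.

\bibitem{cc}
M.~Chertkov and V.~Y. Chernyak, ``Loop series for discrete statistical
models on graphs,'' \emph{J. Stat. Mech.}, P06009, 2006.

\bibitem{mckay}
B.~D. McKay, ``Subgraphs of random graphs with specified degrees,'' in
\emph{Proc. International Congress of Mathematicians}, 2010.

\bibitem{mackay}
D.~J.~C. MacKay, ``Good error-correcting codes based on very sparse
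matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, pp.~399--431, 1999.

\bibitem{aji}
S.~Aji, H.~Jin, A.~Khandekar, D.~J.~C. MacKay and R.~J. McEliece, ``BSC
thresholds for code ensembles based on `typical pairs' decoding,'' in
\emph{Codes, Systems, and Graphical Models}. Springer, 2001.

\bibitem{knm}
Y.~Kabashima, K.~Nakamura and J.~van Mourik, ``Statistical mechanics of
typical set decoding,'' arXiv:cond-mat/0106323, 2001.

\bibitem{kasai}
K.~Kasai, ``MacKay--Neal codes achieve capacity under MAP decoding,''
arXiv:2610.10277, 2026.

\bibitem{yag}
M.~H. Yassaee, M.~R. Aref and A.~Gohari, ``A technique for deriving
one-shot achievability results in network information theory,''
arXiv:1303.0696, 2013.

\bibitem{bs}
J.~Blanchet and A.~Stauffer, ``Characterizing optimal sampling of binary
contingency tables via the configuration model,'' arXiv:1007.1214, 2010.

\bibitem{janson}
S.~Janson, ``The probability that a random multigraph is simple, II,''
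arXiv:1307.6344, 2013, Section~5.

\bibitem{nishimori}
H.~Nishimori, \emph{Statistical Physics of Spin Glasses and Information
Processing: An Introduction}. Oxford University Press, 2001.

\end{thebibliography}

\end{document}
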